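# CONNECTEDNESS AND CONVERGENCE IN UNIFIED SET OPTIMIZATION: RIGIDITY OF CONVEX CONES AND ITS EXCEPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex set optimization problems with compact data under the lower preference relation induced by an open proper subset $S$ of a Banach space with $0\in\operatorname{cl}S$ and $S+S\subseteq S$. Suppose that $S$ is neither the preimage of a planar set nor a set with an unbounded slice whose convex hull is a half-space. We prove that all convex problems have connected solution sets if and only if $S$ is a convex cone. The same condition is equivalent to Painlevé–Kuratowski stability of all strictly convex problems. If it fails, every compact polyhedron is a retract of the solution set of a polyhedral problem. Neither restriction on $S$ can be dropped, since we prove connectedness for a nonconvex family in each excluded class.

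**Mathematics Subject Classification.** 49J53, 54C60, 90C29, 90C31.

**Keywords.** Unified set optimization, nonconvex preference set, oriented distance function, connectedness, Painlevé–Kuratowski convergence.

## 1. Introduction

Two basic features of convex multicriteria problems are that their solutions form a connected set and that, under strict convexity, this set varies continuously with the constraints. For vector problems, connectedness goes back to Naccache [15] and Warburton [16].

In set optimization, Han *et al.* [6] proved arcwise connectedness under strict natural quasi cone-convexity, and Han [5] treated approximate solutions. Chen and Han [2] obtained contractibility under strict quasi cone-convexlikeness. Jiménez [11] derived connectedness from the oriented distance. Convergence of solution sets was studied in [4, 12], among others. In all these works the order is generated by a convex cone.

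The unified approach [3] replaces the cone by a general set $S$. Khushboo and Lalitha [13] showed that much of the theory survives this change. When $S$ is open, $0\in\operatorname{cl}S$ and $S+S\subseteq S$, they obtained a complete scalarization by the oriented distance, existence of solutions, and the upper part of Painlevé–Kuratowski convergence. Their lower convergence result concerns closed $S$ only. They ended by proposing the study of convexity of the scalarizing function and connectedness of the solution set. Related scalarizations for co-radiant and free disposal sets appear in [1].

In this paper, we ask for which of these sets $S$ the convex theory holds. Two classes need separate treatment. We call $S$ *planar* if it is a linear preimage of a subset of $\mathbb R^2$. We call it *flat* if its convex hull is a half-space and some slab parallel to the boundary of that half-space meets $S$ in an unbounded set. In dimension at least three, a set lying in a closed convex pointed cone belongs to neither class.

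Our main result, Theorem 4.3, concerns sets which are neither planar nor flat. Each of the following properties then holds if and only if $S$ is a convex cone:

- the scalarized problems are convex for all convex problems;
- the solution set is connected for all convex problems;
- both parts of Painlevé–Kuratowski convergence hold for all strictly convex problems.

Sufficiency follows by known arguments, and the contribution is necessity. The failure is severe: for any fixed nonconvex $S$ of this kind, every compact polyhedron is a retract of the solution set of a polyhedral problem (Theorem 4.2). The reason is that convex set-valued maps can use any nonconvexity of $S$ to imitate the discrete preference induced by an integer lattice.

We also prove connectedness for two nonconvex families, one flat and one planar (Theorems 5.1 and 5.4). The first contains the interior of the motivating example of [13]. This yields a complete classification of co-radiant sets which are not flat (Theorem 5.5). All exceptions disappear when one ordinary criterion is added (Corollary 4.4).

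Section 2 collects definitions and basic facts. Section 3 constructs the lattice preferences, and Section 4 uses them to characterize convex cones. Section 5 treats the exceptional families, and Section 6 lists the cases left open.

## 2. Preliminaries

Let $Y$ be a real Banach space. For $E\subseteq Y$, put $E^+:=\{q\in Y^*: q\ge0\text{ on }E\}$. Cones need not contain the origin. Decision spaces $\mathbb R^N$ carry the maximum norm, and $e_1,\dots,e_N$ are the unit vectors.

**Definition 2.1.** A set $S\subsetneq Y$ is *admissible* if it is open, $0\in\operatorname{cl}S$ and $S+S\subseteq S$. An admissible set $S$ is

(i) *planar* if $S=\pi^{-1}(S_0)$ for a continuous linear map $\pi:Y\to\mathbb R^2$ and a set $S_0\subseteq\mathbb R^2$;

(ii) *flat* if $\operatorname{conv}S=\{\ell>0\}$ for some $\ell\in Y^*$ and the slice $S\cap\{\ell<H\}$ is unbounded for some $H>0$;

(iii) *co-radiant* if $tS\subseteq S$ for all $t\ge1$.

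Unless stated otherwise, $S$ is admissible. We write
$$C:=-S,\qquad L:=\{v\in Y: tv\in\operatorname{cl}C\text{ for all }t\ge0\}.$$
Each property in Definition 2.1 holds for $S$ if and only if it holds for $C$.

Admissible sets are the angular semigroups going back to Hille and Zorn [9], and $L$ is the tangent wedge of Lie semigroup theory [8]. The next lemma collects facts familiar from those settings.

**Lemma 2.2.** *The following assertions hold:*

(i) *$\operatorname{cl}C+C\subseteq C$ and $C=\operatorname{int}\operatorname{cl}C$.*

(ii) *$\operatorname{conv}C$ is an open convex cone not containing $0$. Hence $C^+\neq\{0\}$, and nonzero elements of $C^+$ are positive on $C$.*

(iii) *$L$ is a closed convex cone. If $y_n\in\operatorname{cl}C$, $0<s_n\to0$ and $y_n/s_n\to v$, then $v\in L$.*

(iv) *If $C$ is not convex, then $L^+\setminus C^+\ne\emptyset$.*

*Proof.* (i) Since $C$ is open, $\operatorname{cl}C+C=C+C\subseteq C$. If $y\in\operatorname{int}\operatorname{cl}C$, then $y-c\in\operatorname{cl}C$ for small $c\in C$, so $y\in C$.

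(ii) We have $0\notin C$, since otherwise $C=Y$. The set $\bigcup_{n\ge1}C/n$ is open and is closed under sums and positive rational multiples. It is therefore a convex cone containing $C$. It equals $\operatorname{conv}C$, because $\operatorname{conv}C$ is open and has $0$ in its closure. The rest follows by separation.

(iii) The set $\operatorname{cl}C$ is closed under addition, which gives the first claim. For the second, note that $\lfloor t/s_n\rfloor y_n\to tv$ for every $t>0$.

(iv) If $L^+\subseteq C^+$, the bipolar theorem gives $C\subseteq L$. Then $\operatorname{cl}C=L$, and $C$ is convex by (i). □

In particular, an admissible subset of $\mathbb R$ is dense in an open half-line, and so equals that half-line.

Following [13], $A\preceq^l_SB$ means $B\subseteq A-S$. For nonempty compact sets we abbreviate $\preceq_S^l$ and $\preceq^l_{\operatorname{cl}S}$ as
$$A\prec B\iff B\subseteq A+C,\qquad A\preceq B\iff B\subseteq A+\operatorname{cl}C.$$
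Both relations are transitive. By Lemma 2.2(i), their composition in either order implies $\prec$.

The oriented distance [10] is $\Delta_E(y):=d(y,E)-d(y,E^c)$. For $\emptyset\ne E\ne Y$ it is $1$-Lipschitz, and it is sublinear if $E$ is a convex cone ([17], Prop. 3.2). The scalarizing function of [13], introduced for cones by Ha [7], is
$$\mathcal D(A,B):=\sup_{b\in B}\inf_{a\in A}\Delta_S(a-b)=\max_{b\in B}\min_{a\in A}\Delta_C(b-a).$$
It is $1$-Lipschitz in each argument for the Hausdorff distance, and
$$A\prec B\iff\mathcal D(A,B)<0,\qquad A\preceq B\iff\mathcal D(A,B)\le0.\tag{2.1}$$

We consider the problem
$$(\mathrm P)\qquad S\text{-Minimize }F(x)\quad\text{subject to }x\in M.$$
Throughout, $M$ is a nonempty compact subset of a normed space. The map $F:M\rightrightarrows Y$ has nonempty compact values and is continuous for the Hausdorff distance.

Fix $\varphi\in C^+\setminus\{0\}$ and put $m(x):=\min\varphi(F(x))$. If $F(x')\prec F(x)$, then $m(x')<m(x)$, and in particular $x'\neq x$. Thus the set of $S$-$l$-minimizers of [13] is
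$$W(F,M):=\{x\in M:\text{ no }x'\in M\text{ satisfies }F(x')\prec F(x)\}.$$
It contains every minimizer of $m$.

We recall the complete scalarization ([13], Thm. 3.18(ii)):
$$W(F,M)=\bigcup_{u\in M}\operatorname*{argmin}_{x\in M}\mathcal D(F(x),F(u)).\tag{2.2}$$
That theorem also requires each $F(x)$ to have an $S$-minimal point. A minimizer of $\varphi$ on $F(x)$ is such a point.

We write $\operatorname{Ls}$ and $\operatorname{Li}$ for the upper and lower Painlevé–Kuratowski limits. Part (ii) below is the upper convergence of ([13], Thm. 5.4).

**Lemma 2.3.** (i) *For each $x\in M$ there is $x'\in W(F,M)$ with $F(x')\preceq F(x)$.*

(ii) *Let $M_n$ and $M_0$ be nonempty compact subsets of $M$ with $M_n\to M_0$ in the Hausdorff distance. Then $\operatorname{Ls}W(F,M_n)\subseteq W(F,M_0)$.*

*Proof.* For (i), minimize $m$ over the nonempty compact set $\{x'\in M:F(x')\preceq F(x)\}$. Part (ii) holds because $\prec$ is an open relation, by (2.1). □

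**Definition 2.4.** Problem (P) is *convex* if $M$ and the values of $F$ are convex and
$$tF(x)+(1-t)F(x')\subseteq F(tx+(1-t)x')+L$$
for all $x,x'\in M$ and $0<t<1$. A convex problem is *strictly convex* if, for $x\ne x'$, the inclusion also holds with $C$ in place of $L$. It is *polyhedral* if the graph of $F$ over $M$ is the convex hull of finitely many points.

If $C$ is a convex cone, then $L=\operatorname{cl}C$, and these are the usual notions of cone-convexity and strict cone-convexity.

The following lemma is a version of the standard connectedness argument (see [15, 16]).

**Lemma 2.5.** *Let* (P) *be convex and let $\Omega$ be a connected metric space. For $\omega\in\Omega$, let $\psi_\omega:Y\to\mathbb R$ be sublinear and nonpositive on $L$, and let $B_\omega\subseteq Y$ be nonempty and compact. Assume that $(\omega,y)\mapsto\psi_\omega(y)$ and $\omega\mapsto B_\omega$ are continuous. Put*
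$$\Phi_\omega(x):=\max_{b\in B_\omega}\min_{a\in F(x)}\psi_\omega(b-a),\qquad E_\omega:=\operatorname*{argmin}_{M}\Phi_\omega .$$
*Then each $\Phi_\omega$ is convex and $\bigcup_{\omega}E_\omega$ is connected.*

*Proof.* For $a\in F(x)$ and $a'\in F(x')$, write $ta+(1-t)a'=a''+k$ with $a''\in F(tx+(1-t)x')$ and $k\in L$. Then
$$\psi_\omega(b-a'')\le t\psi_\omega(b-a)+(1-t)\psi_\omega(b-a'),$$
so $\Phi_\omega$ is convex. By Berge's maximum theorem, $\Phi$ is jointly continuous and $\omega\mapsto E_\omega$ is upper semicontinuous. The values $E_\omega$ are nonempty and convex, so the image of $\Omega$ is connected. □

## 3. Lattice preferences inside a nonconvex preference relation

We first isolate the configuration which allows a nonconvexity of $C$ to be used independently at $N$ vertices of a polytope.

**Definition 3.1.** Let $N\ge2$. An *$N$-frame* consists of a functional $\ell\in C^+$, possibly zero, and points $z_1,\dots,z_N\in\ker\ell$ such that, for each $i$:

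(a) some $p_i\in L^+\setminus C^+$ satisfies $p_i(z_j-z_i)\ge0$ for all $j$;

(b) for every $H>0$, some $q\in Y^*$ is nonnegative on $\operatorname{cl}C\cap\{\ell\le H\}$ and satisfies $q(z_j-z_i)>0$ for all $j\ne i$.

**Lemma 3.2.** *Let $S$ be nonconvex and not flat.*

(i) *If $S$ is not planar, then an $N$-frame exists for every $N\ge2$.*

(ii) *If no $2$-frame exists, then $C=\pi^{-1}(C_0)$ for a continuous linear surjection $\pi:Y\to\mathbb R^2$ and an admissible set $C_0\subseteq(0,\infty)^2$ with $C_0+\mathbb R_+(0,1)\subseteq C_0$.*

*Proof.* (i) Given linearly independent $f,g,h\in Y^*$, choose $z_j$ with $f(z_j)=j^2$, $g(z_j)=-j$ and $h(z_j)=0$. Then $f_i:=f+2ig$ satisfies
$$f_i(z_j-z_i)=(j-i)^2.\tag{3.1}$$

*Case 1: $\operatorname{conv}C$ is not a half-space.* Then $\dim\operatorname{span}C^+\ge2$. We claim that there are independent $f,g,h$ with $f,g\in C^+$ and $h\in L^+\setminus C^+$. If $\dim\operatorname{span}C^+\ge3$, this follows from Lemma 2.2(iv).

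Otherwise, let $f,g\in C^+$ be a basis of the span. If $L^+$ were contained in this span, the bipolar theorem would give $\ker f\cap\ker g\subseteq L$. As $C+L\subseteq C$, the set $C$ would then be planar. This proves the claim. By (3.1), we obtain a frame with $\ell=0$, $p_i=h$ and $q=f_i$.

*Case 2: $\operatorname{conv}C=\{\ell>0\}$.* Here $C^+=\mathbb R_+\ell$. Let $H>0$. Since $C$ is not flat, the norm is bounded on $\operatorname{cl}C\cap\{\ell\le2H\}$, say by $H\Gamma_H$. We claim that
$$\|y\|\le\Gamma_H\,\ell(y)\quad\text{for }y\in\operatorname{cl}C\text{ with }\ell(y)\le H.$$
If $\ell(y)>0$, apply the bound to $\lceil H/\ell(y)\rceil y$. If $\ell(y)=0$, apply it to all positive integer multiples of $y$.

Consequently, for any $f'\in Y^*$, the functional $f'+\|f'\|\Gamma_H\ell$ is nonnegative on $\operatorname{cl}C\cap\{\ell\le H\}$, and hence on $L$. It lies outside $C^+$ if $f'\notin\mathbb R\ell$.

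Since $C$ is not planar, $\dim Y\ge3$, and we may use (3.1) with $h=\ell$. We obtain a frame with
$$p_i=f_i+\|f_i\|\Gamma_1\ell,\qquad q=f_i+\|f_i\|\Gamma_H\ell.\tag{3.2}$$

(ii) Nonconvexity gives $\dim Y\ge2$. In Case 2, take $f\notin\mathbb R\ell$, $z_1=0$ and $z_2\in\ker\ell$ with $f(z_2)=1$. Then (3.2), with $f_1=f$ and $f_2=-f$, gives a $2$-frame. So we must be in Case 1.

By (i), $C=\pi^{-1}(C_0)$ with $\pi=(f,g)$. The elements of $C^+$ vanish on $\ker\pi$, so $\pi$ is onto. Hence $C_0$ is admissible and $L=\pi^{-1}(L_0)$, where $L_0$ is the wedge of $C_0$. After a linear change of coordinates, $\operatorname{conv}C_0=(0,\infty)^2$.

Suppose that $L_0$ contains neither $(1,0)$ nor $(0,1)$. For small $\varepsilon>0$, the functionals $p_1=g-\varepsilon f$ and $p_2=f-\varepsilon g$ then belong to $L^+\setminus C^+$. Points with $\pi z_1=(1,0)$ and $\pi z_2=(0,1)$ form a $2$-frame, with $\ell=0$, $q=g$ for $i=1$, and $q=f$ for $i=2$.

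Thus, after exchanging the coordinates if necessary, $(0,1)\in L_0$. Lemma 2.2(i) completes the proof. □

Given a frame, define the closed finite-dimensional cones
$$T_i:=\Big\{\sum_{j\ne i}t_j(z_i-z_j):t_j\ge0\Big\}.$$
Note that $p_i\le0$ on $T_i$. The next lemma finds a gap in $C$ as seen from the vertex $z_i$.

**Lemma 3.3.** *For each index $i$ of a frame there is $d_i\in\operatorname{cl}C$ such that $p_i(d_i)<0$ and*
$$(sd_i+T_i)\cap\operatorname{cl}C=\emptyset\quad\text{for }0<s<1.$$

*Proof.* Choose $d\in C$ with $p_i(d)<0$. Let $\tau$ be the infimum of those $s\in(0,1]$ for which $sd+T_i$ meets $\operatorname{cl}C$; the value $s=1$ qualifies. Take $s_n\in(0,1]$ and $v_n\in T_i$ with $s_n\to\tau$ and $s_n(d+v_n)\in\operatorname{cl}C$.

Let $q$ be given by Definition 3.1(b) for $H=1+\ell(d)$. Then $-q(v_n)\le q(d)$. Since $q$ is negative on each generator of $T_i$, the sequence $(v_n)$ is bounded. We may assume that $v_n\to v\in T_i$.

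As $p_i(d+v)<0$, we have $d+v\notin L$. Lemma 2.2(iii) therefore gives $\tau>0$. The point $d_i:=\tau(d+v)$ has the required properties, because $sd_i+T_i\subseteq s\tau d+T_i$ for $s>0$. □

We now give the central construction. A unit step in any coordinate is an improvement, while a fractional step prevents one.

**Theorem 3.4.** *Suppose that an $N$-frame exists, and let $0<\eta<1$. There is a polyhedral problem with objective $F:[0,3]^N\rightrightarrows Y$ such that:*

(i) *$F(x+e_i)\prec F(x)$ whenever $x,x+e_i\in[0,3]^N$;*

(ii) *if $F(x')\preceq F(x)$, then for every $i$*
$$x_i'-x_i\le\eta\|x'-x\|\quad\text{or}\quad x_i'-x_i\ge1-\eta;$$

(iii) *$m$ is strictly decreasing in each coordinate.*

*Proof.* Let $\Pi(x)$ be the set of $(b,\xi)\in\mathbb R^N_+\times\mathbb R^N$ such that $\sum_jb_j=1$ and
$$0\le\xi_j\le4b_j,\qquad0\le x_j-\xi_j\le4(1-b_j)\qquad(j=1,\dots,N).$$
These are McCormick's inequalities [14] for the products $\xi_j=x_jb_j$. For $R>0$ and $c\in C$, define
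$$F(x):=\Big\{\sum_j(Rb_jz_j-\xi_jd_j-x_jc):(b,\xi)\in\Pi(x)\Big\}.$$
The graph of $F$ is a linear image of a polytope. For fixed $b$, the variable $\xi_j$ ranges over
$$\big[\max\{0,x_j-4(1-b_j)\},\ \min\{x_j,4b_j\}\big].$$
This interval contains $x_jb_j$, and its endpoints are nondecreasing and $1$-Lipschitz in $x_j$. Hence $F$ has nonempty values and is continuous. Assertion (iii) also follows, since $\varphi(d_j)\ge0$ and $\varphi(c)>0$.

To prove (i), let $y\in F(x)$ correspond to $(b,\xi)$, where $x_i\le2$. If $\xi_i+1\le4b_i$, then $(b,\xi+e_i)\in\Pi(x+e_i)$, so $y\in F(x+e_i)+d_i+c$. Otherwise,
$$x_i+1-\xi_i<x_i+2-4b_i\le4(1-b_i).$$
In this case $(b,\xi)\in\Pi(x+e_i)$, so $y\in F(x+e_i)+c$. Both $d_i+c$ and $c$ belong to $C$, which proves (i).

It remains to show that (ii) holds for some $R$ and $c$. Suppose not, and consider a sequence of choices with $R\to\infty$ and $c\to0$. We suppress the sequence index. After passing to a subsequence, there are a fixed $i$ and points $x,x'$ such that $F(x')\preceq F(x)$ and
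$$\eta\|x'-x\|<s:=x_i'-x_i<1-\eta.$$

The point $Rz_i-x_id_i-\sum_jx_jc$ belongs to $F(x)$, as it corresponds to $(e_i,x_ie_i)$. It therefore equals $y'+w$, where $w\in\operatorname{cl}C$ and $y'\in F(x')$ corresponds to some $(b,\xi)\in\Pi(x')$. Thus $w=sd_i+v+r$, where
$$v:=R\sum_{j\neq i}b_j(z_i-z_j)\in T_i,\qquad r:=(\xi_i-x_i')d_i+\sum_{j\ne i}\xi_jd_j+\sum_j(x_j'-x_j)c.$$
With $\beta:=R(1-b_i)$ and $D:=\max_j\|d_j\|$, we have
$$\|r\|\le8D\beta/R+N\|c\|s/\eta.\tag{3.3}$$

Since $\beta\le R$ and $\ell(v)=0$, the numbers $\ell(w)$ have a common upper bound $H>0$. Take $q$ from Definition 3.1(b), and put $\gamma:=\min_{j\ne i}q(z_j-z_i)>0$. Then
$$0\le q(w)\le s\,q(d_i)-\gamma\beta+\|q\|\big(8D\beta/R+N\|c\|s/\eta\big).$$
As $R\to\infty$, this shows that $\beta/s$ is bounded. Hence $v/s$ is bounded, and $r/s\to0$ by (3.3). Along a further subsequence,
$$s\to\bar s\in[0,1-\eta],\qquad w/s\to d_i+\bar v\quad\text{with }\bar v\in T_i.$$
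If $\bar s>0$, then $\bar s(d_i+\bar v)\in\operatorname{cl}C$, contrary to Lemma 3.3. If $\bar s=0$, then $d_i+\bar v\in L$ by Lemma 2.2(iii), contrary to $p_i(d_i+\bar v)<0$. □

## 4. Characterization of convex cones by connectedness and stability

Two coordinates already suffice to destroy both properties. For $x\in\mathbb R^2$, put $\sigma(x):=x_1+x_2$, and consider the triangles
$$M_\rho:=\{x\in\mathbb R^2_+:\ x_1\ge\sigma(x)/6,\ x_2\ge\sigma(x)/6,\ \sigma(x)\le\rho\},\qquad0<\rho\le3.$$

**Theorem 4.1.** *Suppose that a $2$-frame exists. Then there are a polyhedral problem and a strictly convex problem on $[0,3]^2$ whose objectives each satisfy:*

(i) *$W(F,M_{3/2})$ is disconnected;*

(ii) *there is $\rho^*\in[3/2,3)$ such that $W(F,M_{\rho^*})\not\subseteq\operatorname{Li}W(F,M_{\rho_n})$ whenever $\rho^*<\rho_n\le3$ and $\rho_n\to\rho^*$.*

*Proof.* Let $F$ be given by Theorem 3.4 with $N=2$ and $\eta=1/10$. It has the following properties:

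(a) $F(x+e_i)\prec F(x)$ whenever both points lie in $[0,3]^2$;

(b) no $x\in M_{3/2}$ with $\sigma(x)\ge1/2$ satisfies $F(x)\preceq F(0)$;

(c) $\min_{M_{3/2}}m<\min_{M_{1/2}}m$.

For (b), both coordinates of such an $x$ exceed $\eta\|x\|$. Both would therefore be at least $9/10$, contradicting $\sigma(x)\le3/2$. Property (c) follows from $M_{1/2}+(\frac12,\frac12)\subseteq M_{3/2}$.

By (2.1) and compactness, (a)–(c) persist under uniformly small continuous perturbations of $F$. Choose $c_n\in C$ with $\|c_n\|\le4^{-n}$. Let $Q$ be the closed convex hull of $0$ and the points $-2^nc_n$. Then $Q$ is compact, and for every $\beta>0$ the set $\beta Q$ contains both $0$ and a point of $-C$. The map
$$\tilde F(x):=F(x)+\varepsilon(18-x_1^2-x_2^2)Q$$
satisfies
$$t\tilde F(x)+(1-t)\tilde F(x')+\varepsilon t(1-t)\|x-x'\|_2^2\,Q\subseteq\tilde F(tx+(1-t)x').$$
For small $\varepsilon>0$, it therefore defines a strictly convex problem with properties (a)–(c). It remains to derive (i) and (ii) from these properties.

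Let $x\in M_{3/2}$ with $\sigma(x)=1/2$. By symmetry, suppose that $x_2\ge1/4$. Then $x+e_1\in M_{3/2}$, so $x$ is not a solution, by (a). By (b) and Lemma 2.3(i), there is a solution with $\sigma<1/2$. By (c), a minimizer of $m$ is a solution with $\sigma>1/2$. This proves (i).

Let $J$ be the set of $\rho\in[3/2,3]$ for which $W(F,M_\rho)$ meets $M_{1/2}$. It contains $3/2$, and it is closed by Lemma 2.3(ii). It does not contain $3$, because $M_{1/2}+(1,1)\subseteq M_3$ and (a) can be applied twice. Put $\rho^*:=\max J$.

No point with $\sigma=1/2$ is a solution for $M_{\rho^*}$, so $W(F,M_{\rho^*})$ contains a point with $\sigma<1/2$. For $\rho>\rho^*$, all solutions have $\sigma>1/2$. This proves (ii). □

With more coordinates, a part of the solution set can be prescribed almost arbitrarily.

**Theorem 4.2.** *Let $S$ be admissible and nonconvex, and neither planar nor flat. Let $Z\subseteq[0,\frac12]^k$ be nonempty and compact, and let $0<\varepsilon\le\frac12$. Then there are a polyhedral problem with $M\subseteq\mathbb R^N$, an affine isometric embedding $\iota:\mathbb R^k\to\mathbb R^N$, and a relatively open and closed set $W_0\subseteq W(F,M)$ such that*
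$$\iota(Z)\subseteq W_0\subseteq\{x:d(x,\iota(Z))<\varepsilon\}.$$
*Moreover, every nonempty compact polyhedron, convex or not, is homeomorphic to a retract of the solution set of a polyhedral problem.*

*Proof.* Choose a finite $\varepsilon/4$-net $a_1,\dots,a_n$ in the possibly empty compact set $\{v\in[0,\frac12]^k:d(v,Z)\ge\varepsilon\}$. Put $N:=2+n+2k$ and $\eta:=\varepsilon/(24(n+1))$. Let $F$ be given by Lemma 3.2(i) and Theorem 3.4.

Write $x=(\zeta,\lambda,v,\bar v)\in\mathbb R^2\times\mathbb R^n\times\mathbb R^k\times\mathbb R^k$. Put $\sigma:=\zeta_1+\zeta_2$, $|\lambda|:=\sum_j\lambda_j$ and $\mathbf 1:=(1,\dots,1)$. Let $M$ be the polytope of points $x\in\mathbb R^N_+$ satisfying
$$\zeta_1,\zeta_2\ge\frac{\varepsilon\sigma}{12},\qquad|\lambda|\le\sigma\le\frac32+|\lambda|,\qquad|\lambda|\le\frac32,$$
$$v+\bar v=\tfrac12\mathbf 1,\qquad\lambda_j+\|v-a_j\|\le1+\frac\varepsilon2\quad(j=1,\dots,n).$$
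Then $M\subseteq[0,3]^N$. Put
$$\iota(v):=(0,0,v,\tfrac12\mathbf 1-v),\qquad W_0:=W(F,M)\cap\{\sigma\le\varepsilon/4\}.$$

*Step 1: $W_0$ is open and closed in $W(F,M)$.* Let $x\in M$ have $\sigma=\varepsilon/4$. By symmetry, suppose that $\zeta_2\ge\varepsilon/8$. Increasing $\zeta_1$ by one gives a point of $M$. By Theorem 3.4(i), $x$ is not a solution.

*Step 2: $W_0$ is close to $\iota(Z)$.* Let $x\in M$ have $\sigma\le\varepsilon/4$ and $d(v,Z)\ge\varepsilon$. Choose $j$ with $\|v-a_j\|\le\varepsilon/4$. Since $|\lambda|\le\varepsilon/4$, increasing each of $\zeta_1,\zeta_2,\lambda_j$ by one gives a point of $M$. Three applications of Theorem 3.4(i) show that $x$ is not a solution. Hence every $x\in W_0$ has $d(v,Z)<\varepsilon$, and so $d(x,\iota(Z))<\varepsilon$.

*Step 3: $\iota(Z)\subseteq W_0$.* Let $z\in Z$. Clearly $\iota(z)\in M$. Suppose that some $x\in M$ satisfies $F(x)\prec F(\iota(z))$, and put $h:=x-\iota(z)$. Then $0<\|h\|\le3$. We apply Theorem 3.4(ii) repeatedly.

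The first $2+n$ coordinates of $h$ are nonnegative, and the others come in opposite pairs. Some coordinate therefore equals $\|h\|$, and it must be at least $1-\eta>1/2$. It is thus a coordinate of $\zeta$ or $\lambda$, whence $\sigma\ge\|h\|$.

It follows that $\zeta_i\ge\varepsilon\|h\|/12>\eta\|h\|$, so $\zeta_i\ge1-\eta$ for $i=1,2$. Hence $|\lambda|\ge\sigma-3/2\ge1/4$. In particular $n\geq1$, and some $\lambda_j\ge1/(4n)>3\eta$. Therefore $\lambda_j\ge1-\eta$, which gives $\|v-a_j\|\le\varepsilon/2+\eta$.

The coordinates of $\pm(v-z)$ are at most $1/2$, and hence at most $3\eta$. We arrive at the contradiction
$$\varepsilon\le\|z-a_j\|\le\varepsilon/2+4\eta<\varepsilon.$$

Finally, a compact polyhedron can be embedded as a polyhedron $Z\subseteq[0,\frac12]^k$. For small $\varepsilon$, there is a retraction $r$ of its $\varepsilon$-neighborhood onto $Z$. Map $x\in W_0$ to $\iota(r(v))$, and map all other solutions to one point of $\iota(Z)$. This is the required retraction. □

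We now state the main result.

**Theorem 4.3.** *Let $S$ be admissible, and neither planar nor flat. The following assertions are equivalent:*

(i) *$S$ is a convex cone.*

(ii) *The function $\mathcal D(F(\cdot),F(u))$ is convex for every convex problem and every $u\in M$.*

(iii) *$W(F,M)$ is connected for every convex problem.*

(iv) *$W(F,M)$ is connected for every polyhedral problem whose feasible set is a triangle.*

(v) *$W(F,M)$ is connected for every strictly convex problem.*

(vi) *For every strictly convex problem, and all nonempty compact convex sets $M_n,M_0\subseteq M$ with $M_n\to M_0$ in the Hausdorff distance, the sets*
$$\bigcup_{u\in M_n}\operatorname*{argmin}_{x\in M_n}\mathcal D(F(x),F(u))$$
*converge to $W(F,M_0)$ in the Painlevé–Kuratowski sense.*

*In particular, this applies if $\dim Y\ge3$ and the admissible set $S$ lies in a closed convex pointed cone.*

*Proof.* By (2.2), the sets in (vi) are $W(F,M_n)$.

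Assume (i). Lemma 2.5 with $\Omega=M$, $\psi_u=\Delta_C$ and $B_u=F(u)$ gives (ii) and (iii), and hence (iv) and (v).

The upper part of (vi) is Lemma 2.3(ii). For the lower part, let $x\in W(F,M_0)$ and choose $x_n\in M_n$ with $x_n\to x$. By Lemma 2.3(i), there are $x_n'\in W(F,M_n)$ with $F(x_n')\preceq F(x_n)$. Every cluster point $x'$ of $(x_n')$ lies in $M_0$ and satisfies $F(x')\preceq F(x)$. If $x'\ne x$, then
$$F(x)\subseteq\tfrac12F(x)+\tfrac12F(x')+\operatorname{cl}C\subseteq F\big(\tfrac12(x+x')\big)+C,$$
which is impossible. Hence $x_n'\to x$.

Conversely, an admissible convex set is a cone, by Lemma 2.2(ii). If (ii) holds, apply it to $F(x)=\{x\}$, $M=\operatorname{conv}\{0,a,b\}$ and $u=0$, where $a,b\in S$. We obtain $\Delta_S<0$ on $[a,b]$, so $S$ is convex. If $S$ is not convex, Lemma 3.2(i) and Theorem 4.1 show that each of (iii)–(vi) fails.

For the last statement, let $\dim Y\geq3$. The closed convex hull of a planar or flat set then contains a line through the origin. □

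The implications from (i) hold for every admissible convex cone and use known arguments; compare [2, 6, 11, 12]. The next consequence places no restriction on the admissible set.

**Corollary 4.4.** *Let $S\subseteq Y$ be admissible. All convex problems ordered by $S\times(-\infty,0)\subseteq Y\times\mathbb R$ have connected solution sets if and only if $S$ is a convex cone.*

*Proof.* The product is admissible and not flat. It suffices to show that $S$ is convex if the product is planar. In that case, the product is invariant under a subspace $V$ of codimension at most two. Both $\varphi$ and the last coordinate vanish on $V$, so $V=\ker\varphi\times\{0\}$. Thus $C$ is the preimage under $\varphi$ of an admissible subset of $\mathbb R$, and is a half-space. □

**Example 4.5.** Let $Y=\mathbb R^3$ and $r=(y_1^2+y_2^2)^{1/2}$. Theorems 4.1 and 4.2 apply to $C=\{y_3>r+\delta\min\{r,1\}\}$ for every $\delta>0$, however small. They also apply to $C=\{y_3>\sqrt r\}$, whose convex hull is a half-space but whose slices are bounded.

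The following example shows that the assumption $0\in\operatorname{cl}S$ cannot be omitted.

**Example 4.6.** Let $K=(0,\infty)^3$ and $C=\{y\in K:\max_iy_i>1\}$. This set is open, nonconvex and closed under addition. Let $F$ have convex graph. The solution set for $K$ is connected and is contained in the solution set for $C$.

If $x$ is a solution for $C$, then so is every point of the convex set $\{x'\in M:F(x)\subseteq F(x')+\mathbb R^3_+\}$. By Lemma 2.3(i), this set contains a solution for $K$. Hence the solution set for $C$ is connected.

## 5. Connectedness *via* scalarization for nonconvex preference sets

For nonconvex $S$, the scalar problems in (2.2) need not be convex. We instead attach to each solution a path of convex scalar problems, and show that all their minimizers solve (P).

Let (P) be convex and let $x\in W(F,M)$. We use the set
$$G(x):=\{x'\in M:F(x)\subseteq F(x')+L\}.$$
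It contains $x$ and is convex by Definition 2.4. It lies in $W(F,M)$ because $C+L\subseteq C$.

**Theorem 5.1.** *Let $K\subseteq Y$ be a nonempty open convex cone, let $\varphi\in Y^*$ be positive on $K$, and let*
$$C=K\cup\{\varphi>1\}.$$
*Then $S=-C$ is admissible, and $W(F,M)$ is connected for every convex problem.*

*Proof.* Admissibility is immediate, and $L=\operatorname{cl}K$. Define $m$ using this $\varphi$, and fix $x\in W(F,M)$. Consider the following path of pairs $(\psi,B)$.

1. Keep $\psi=\Delta_K$, and let $B=F(x)\cap\{\varphi\le\tau\}$ as $\tau$ decreases from $\max\varphi(F(x))$ to $m(x)$.
2. Keep $\tau=m(x)$ and the corresponding $B$, and let $\psi=(1-t)\Delta_K-t\varphi$ as $t$ increases from $0$ to $1$.

The set $B$ depends continuously on $\tau$. Continuity from above follows from compactness. Continuity from below follows by moving points along segments towards a minimizer of $\varphi$ on $F(x)$.

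Each $\psi$ is sublinear, negative on $K$ and nonpositive on $L$. Moreover, $\psi(v)\le0$ implies $\varphi(v)\ge0$. By Lemma 2.5, the union $E$ of the corresponding sets of minimizers is connected. Since $B\subseteq F(x)$, each minimizer $y$ satisfies $\Phi(y)\le\Phi(x)\le0$.

We claim that $E\subseteq W(F,M)$. Suppose that $y$ minimizes $\Phi$ for some pair on the path and that $F(y')\prec F(y)$ with $y'\in M$. Put $\mu:=m(y')+1$. By the form of $C$,
$$F(y)\cap\{\varphi\le\mu\}\subseteq F(y')+K.\tag{5.1}$$

Assume first that $\tau\le\mu$. For $b\in B$, choose $a\in F(y)$ minimizing $\psi(b-a)$. Then $\psi(b-a)\le0$, so $\varphi(a)\le\varphi(b)\le\mu$. By (5.1), $a\in a'+K$ for some $a'\in F(y')$, and hence $\psi(b-a')<\psi(b-a)$. The maximum defining $\Phi(y')$ is attained, so $\Phi(y')<\Phi(y)$, a contradiction.

Assume now that $\tau>\mu$, and let $b\in F(x)$. If $\varphi(b)>\mu$, then $b\in F(y')+\{\varphi>1\}$. Otherwise $m(x)\le\varphi(b)<\tau$, so we are on the first part of the path and $b\in B$. Thus $b\in a+\operatorname{cl}K$ for some $a\in F(y)$. As $\varphi(a)\le\mu$, (5.1) gives $b\in F(y')+K$. We conclude that $F(y')\prec F(x)$, again a contradiction.

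This proves the claim. The first set of minimizers lies in $G(x)$, and the last is $\operatorname{argmin}_Mm$. Hence $G(x)\cup E$ is a connected set of solutions containing both $x$ and the fixed nonempty set $\operatorname{argmin}_Mm$. Since $x$ was arbitrary, $W(F,M)$ is connected. □

**Remark 5.2.** Theorem 5.1 applies to $S=\{y\in\mathbb R^2:y_2>\min\{|y_1|,1\}\}$, the interior of the set in Figure 1 of [13]. With $K=(0,\infty)^3$ and $\varphi(y)=y_1+y_2+y_3$, it gives a nonconvex example which is flat but not planar.

We call an admissible set $S=-C$ *one-sided* if
$$C=\{y\in Y:\ f(y)>0,\ g(y)>f(y)\,\kappa(f(y))\}$$
for linearly independent $f,g\in Y^*$ and a nonincreasing function $\kappa:(0,\infty)\to\mathbb R$. Composing $F$ with $(f,g)$ preserves convexity of the problem and its solution set. In the next two results we may therefore assume that $Y=\mathbb R^2$, $f(y)=y_1$ and $g(y)=y_2$.

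For $\alpha,\theta\in[-\pi/2,\pi/2]$, put
$$p_\alpha(y):=y_2\cos\alpha-y_1\sin\alpha,\qquad\psi_\theta:=\max_{-\pi/2\le\alpha\le\theta}(-p_\alpha),\qquad K_\theta:=\{\psi_\theta\le0\}.$$
For $|\theta|<\pi/2$, we have $K_\theta=\{y_1\ge0,\ y_2\ge y_1\tan\theta\}$ and $\operatorname{int}K_\theta=\{\psi_\theta<0\}$. Also $K_{\pi/2}=\mathbb R_+(0,1)$.

**Lemma 5.3.** *Let $S$ be one-sided, and let $A,B\subseteq\mathbb R^2$ be nonempty compact convex sets with $A\prec B$. If $|\theta|<\pi/2$, then*
$$B\subseteq A+\operatorname{int}K_\theta\qquad\text{or}\qquad B+K_\theta\subseteq A+C.$$

*Proof.* Suppose that the first inclusion fails. By separation, there is $\alpha\in[-\pi/2,\theta]$ with $\min p_\alpha(B)\le\min p_\alpha(A)$. Let $z$ minimize $p_\alpha$ on $B$, and write $z=a+d$ with $a\in A$ and $d\in C$. Then $p_\alpha(d)\le0$. Since $d_1>0$, we have $\alpha>-\pi/2$ and $d_2/d_1\le\tan\alpha$. For $k\in K_\alpha$, it follows that
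$$\frac{d_2+k_2}{d_1+k_1}\ge\frac{d_2}{d_1}>\kappa(d_1)\ge\kappa(d_1+k_1).$$
Thus $z+K_\alpha\subseteq A+C$.

Let $y\in b+K_\theta$ with $b\in B$. Then $p_\alpha(y)\ge p_\alpha(b)\ge p_\alpha(z)$. If $y_1\ge z_1$, we obtain $y\in z+K_\alpha\subseteq A+C$.

Otherwise $b_1\le y_1<z_1$. The point $b'\in[b,z]$ with $b_1'=y_1$ satisfies $p_\alpha(b')\le p_\alpha(y)$. Hence $y\in b'+\mathbb R_+(0,1)\subseteq A+C$. □

**Theorem 5.4.** *If $S$ is admissible and one-sided, then $W(F,M)$ is connected for every convex problem.*

*Proof.* Define $\theta_0\in(-\pi/2,\pi/2]$ by $\tan\theta_0=\sup\kappa$. We have $K_{\theta_0}\subseteq\operatorname{cl}C$, so $K_{\theta_0}\subseteq L$. Conversely, let $y\in L$ and $r>0$. Small positive multiples of $y$ are limits of points of $C$ with first coordinate below $r$. Hence $y_1\ge0$ and $y_2\ge\kappa(r)y_1$. This shows that $L=K_{\theta_0}$.

Fix $x\in W(F,M)$ and take $\varphi(y)=y_1$. Apply Lemma 2.5 to the functions $\psi_\theta$, $-\pi/2\le\theta\le\theta_0$, with $B_\theta=F(x)$. Every $y\in E_\theta$ satisfies $\Phi_\theta(y)\le\Phi_\theta(x)\le0$, that is,
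$$F(x)\subseteq F(y)+K_\theta.$$
In particular, $E_{\theta_0}\subseteq G(x)$. Also $E_{-\pi/2}=\operatorname{argmin}_Mm$.

Let $-\pi/2<\theta<\theta_0$ and $y\in E_\theta$, and suppose that $F(y')\prec F(y)$ with $y'\in M$. The first alternative of Lemma 5.3 gives $\Phi_\theta(y')<\Phi_\theta(y)$, and the second gives $F(y')\prec F(x)$. Both are impossible.

Thus $G(x)\cup\bigcup_\theta E_\theta$ is a connected set of solutions containing $x$ and $\operatorname{argmin}_Mm$. Since $x$ was arbitrary, $W(F,M)$ is connected. □

**Theorem 5.5.** *Let $S$ be admissible, co-radiant and not flat. All convex problems have connected solution sets if and only if $S$ is a convex cone or is one-sided.*

*Proof.* Sufficiency has been shown. Suppose that $S$ is nonconvex and that all convex problems have connected solution sets. By Theorem 4.1, there is no $2$-frame. Hence $C=\pi^{-1}(C_0)$ as in Lemma 3.2(ii), and $C_0$ is co-radiant.

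Dilating small elements of $C_0$ shows that its vertical section over each $r>0$ is nonempty. This section is open, bounded below and invariant under upward translation, so it has the form $(r\kappa(r),\infty)$. Co-radiance gives $\kappa(tr)\le\kappa(r)$ for $t\ge1$. Thus $S$ is one-sided. □

**Example 5.6.** For $C=\{y\in\mathbb R^2:y_2>\sqrt{|y_1|}\}$, Lemma 3.2(ii) and Theorem 4.1 give a polyhedral problem on a triangle with a disconnected solution set. For its right half $\{y_1>0,\ y_2>\sqrt{y_1}\}$, all convex problems have connected solution sets. This last set is nonconvex and planar, but not flat. Together with Remark 5.2, it shows that neither exclusion in Theorem 4.3 can be removed.

## 6. Conclusions

For admissible preference sets which are neither planar nor flat, connectedness for all convex problems and full Painlevé–Kuratowski convergence for all strictly convex problems each characterize convex cones. Every nonconvex set of this kind admits polyhedral problems whose solution sets retract onto any prescribed compact polyhedron. Connectedness nevertheless holds for the two nonconvex families of Section 5, and co-radiant sets which are not flat are classified completely.

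For connectedness, two classes of admissible sets remain unclassified: flat sets in general, and sets of the form in Lemma 3.2(ii) which are not co-radiant. The counterexamples use set-valued objectives in an essential way, so they do not settle the corresponding question in vector optimization. Closed preference sets have not been treated here.

## References

[1] Q.H. Ansari and P.K. Sharma, Some properties of generalized oriented distance function and their applications to set optimization problems. *J. Optim. Theory Appl.* **193** (2022) 247–279.

[2] B. Chen and Y. Han, Contractibility of the solution sets for set optimization problems. Preprint arXiv:2311.15185 (2023).

[3] F. Flores-Bazán and E. Hernández, A unified vector optimization problem: complete scalarizations and applications. *Optimization* **60** (2011) 1399–1419.

[4] C. Gutiérrez, E. Miglierina, E. Molho and V. Novo, Convergence of solutions of a set optimization problem in the image space. *J. Optim. Theory Appl.* **170** (2016) 358–371.

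[5] Y. Han, Connectedness of the approximate solution sets for set optimization problems. *Optimization*, DOI: 10.1080/02331934.2021.1969393.

[6] Y. Han, S.H. Wang and N.J. Huang, Arcwise connectedness of the solution sets for set optimization problems. *Oper. Res. Lett.* **47** (2019) 168–172.

[7] T.X.D. Ha, A Hausdorff-type distance, a directional derivative of a set-valued map and applications in set optimization. *Optimization* **67** (2018) 1031–1050.

[8] J. Hilgert, K.H. Hofmann and J.D. Lawson, Lie Groups, Convex Cones, and Semigroups. Oxford University Press, Oxford (1989).

[9] E. Hille and M. Zorn, Open additive semi-groups of complex numbers. *Ann. Math.* **44** (1943) 554–561.

[10] J.B. Hiriart-Urruty, Tangent cones, generalized gradients and mathematical programming in Banach spaces. *Math. Oper. Res.* **4** (1979) 79–97.

[11] B. Jiménez, Connectedness in set optimization via a nonlinear scalarization. *Minimax Theory Appl.* **9** (2024) 325–339.

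[12] Karuna and C.S. Lalitha, External and internal stability in set optimization. *Optimization* **68** (2019) 833–852.

[13] Khushboo and C.S. Lalitha, Scalarization and convergence in unified set optimization. *RAIRO-Oper. Res.* **55** (2021) 3603–3616.

[14] G.P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. *Math. Program.* **10** (1976) 147–175.

[15] P.H. Naccache, Connectedness of the set of nondominated outcomes in multicriteria optimization. *J. Optim. Theory Appl.* **25** (1978) 459–467.

[16] A.R. Warburton, Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives. *J. Optim. Theory Appl.* **40** (1983) 537–557.

[17] A. Zaffaroni, Degrees of efficiency and degrees of minimality. *SIAM J. Control Optim.* **42** (2003) 1071–1086.
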